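# The Exact Optimal Error for Tracking Sparse Time-Varying Parameters with Sparse Random Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the smallest mean square error with which a sparse time-varying parameter in $\mathbb R^m$ can be tracked from one scalar observation per step. The regressors have i.i.d. centered entries, $r$ of them nonzero on average, and the noise is Gaussian. The parameter starts at zero. Its nonzero coefficients appear at Poisson times and follow random trajectories of bounded size and duration, with an arbitrary known law. We let $r\to\infty$ with $m/r\ge\log^5r$, while a regressor meets the support in a bounded mean number of positions and new coefficients appear at a rate proportional to $1/\log r$. The optimal steady-state error is $(\mathcal E+o(1))\,m/r$, where $\mathcal E$ is given by a monotone fixed point equation. A recursive algorithm using $O(r)$ operations per sample comes arbitrarily close to this error over $\exp((m/r)^{1/3})$ steps. For on–off coefficients we obtain a one-line formula and the exact rate of change at which tracking becomes impossible.

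**Keywords:** Adaptive filtering, time-varying sparse parameters, sparse regressors, minimum mean square error, stability

## 1. INTRODUCTION

An adaptive filter has to learn a parameter before the parameter changes. The classical tool is least squares with a forgetting factor (FFLS), whose stability for dependent regressors was established by Guo (1994). In high dimension the lifetime of a coefficient may contain far fewer samples than there are unknowns, so sparsity must be exploited.

One approach adds a penalty to the least squares criterion (Angelosante et al., 2010; Babadi et al., 2010). Another compresses the regressors (Xie and Guo, 2020). Chen et al. (2023) studied compressed FFLS when both the regressors and the time-varying parameter are sparse. Their error bound has an unspecified constant and a term proportional to the parameter itself. It leaves open how accurately such a parameter can be tracked, how fast it may change, and whether a cheap recursion can be optimal. Work on dynamic compressive sensing provides Bayesian algorithms (Ziniel and Schniter, 2013), upper bounds (Balavoine et al., 2015) and detection limits (Castro and Tánczos, 2019). To our knowledge it does not give the optimal tracking error.

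For constant parameters, optimality appears to be expensive. With dense Gaussian regressors, high signal-to-noise ratio and $s\le m^{1/2-\delta}$, an $s$-sparse binary vector becomes recoverable at $2s\log(m/s)/\log(1+s/\sigma^2)$ samples (Reeves et al., 2019). Support recovery by the Lasso takes about $2s\log m$ samples (Wainwright, 2009), and the gap is believed to be computational (Gamarnik and Zadik, 2022).

This paper answers the three questions for a stochastic model with sparse regressors and a sparse parameter, in the asymptotic regime of Assumptions 1 and 2. Theorem 1 gives an algorithm whose cost is proportional to that of reading the regressors. Theorem 2 shows that no filter, however expensive, has a smaller leading constant. Thus this tracking problem has no computational gap at leading order. Unlike Chen et al. (2023), we assume independent regressors and a known law for the parameter.

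The algorithm revisits old samples and removes from them the coefficients that it has since identified. A new coefficient is then tested on samples from which much of the interference has gone. This is a form of spatial coupling (Kudekar et al., 2011; Donoho et al., 2013), supplied here by time rather than by a designer. Its closest relatives are the staggered transmissions of Truhachev and Schlegel (2019) and the group testing design of Coja-Oghlan et al. (2021). We also borrow potential functions (Yedla et al., 2014), expansion arguments (Sipser and Spielman, 1996), and the area method for converses (Méasson et al., 2008; Barbier et al., 2016; Reeves et al., 2019).

Section 2 collects facts about compound Poisson noise. Section 3 gives the model, the constant $\mathcal E$ and the algorithm. Section 4 proves stability and optimality, Section 5 works out an example, and Section 6 concludes.

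## 2. PRELIMINARIES

### 2.1 Notations

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $h$ for differential entropy, $I$ for mutual information and $x\wedge y$ for the minimum. The total variation of a measure $\nu$ is $|\nu|$, and $\delta_x$ is the unit mass at $x$. Positive constants $C,c_0$ may change between lines and do not depend on $m$, $r$ or time.

### 2.2 Compound Poisson noise

Fix $\sigma,a>0$ and a random variable $g\ne0$ with $\mathbb Eg=0$, $\mathbb Eg^2=1$ and $\mathbb Eg^4<\infty$. For a finite measure $\nu$ on $[-a,a]$, put
$$Z_\nu=w+\sum_jx_jg_j .$$
Here $w$ is centered Gaussian with variance $\sigma^2$, $\{x_j\}$ is a Poisson process of intensity $\nu$, and the $g_j$ are copies of $g$, all independent. Let $f_\nu$ be the density of $Z_\nu$, and define
$$H(\nu)=h(Z_\nu)-h(w),\qquad D(x,\nu)=\mathbb E\log\frac{f_\nu(Z_\nu)}{f_\nu(Z_\nu+xg)} .$$
Thus $D(x,\nu)$ is the Kullback–Leibler information that one observation gives about a coefficient $x$ in the noise $Z_\nu$. For $\kappa>0$, define the score
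$$\psi_{x,\nu}(v,z)=\log\frac{f_\nu(z-xv)+\kappa}{f_\nu(z)+\kappa}.$$

**Lemma 1.** (Polyanskiy and Wu, 2016) If $X,X'$ are square integrable and independent of $w$, then
$$|h(X+w)-h(X'+w)|\le C_\sigma(1+\|X\|_{L_2}+\|X'\|_{L_2})\|X-X'\|_{L_2}.$$

Coupling the Poisson multiplicities gives, for vectors $x,x'$ and $N>0$,
$$\Big|H\Big(\frac1N\sum_j\delta_{x_j}\Big)-H\Big(\frac1N\sum_j\delta_{x'_j}\Big)\Big|\le C\Big(1+\frac{\|x\|+\|x'\|}{\sqrt N}\Big)\frac{\|x-x'\|}{\sqrt N}.\tag{1}$$

**Lemma 2.** Let $\mathcal M$ be the set of measures on $[-a,a]$ with mass at most a fixed bound, with the weak topology.

(i) $H$ and $D$ are uniformly continuous on $\mathcal M$ and $[-a,a]\times\mathcal M$. The function $D$ is nonnegative and nonincreasing in $\nu$. With $D_*(x)=\min_{\mathcal M}D(x,\cdot)$, for every $\delta>0$ there is $C_\delta$ such that
$$x^2\le\delta+C_\delta D_*(x).\tag{2}$$

(ii) For finite measures $\nu,\nu'$,
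$$\int D(x,\nu+\nu')\,d\nu'\le H(\nu+\nu')-H(\nu)\le\int D(x,\nu)\,d\nu'.\tag{3}$$

(iii) For every $\gamma'>0$ there are $\kappa,L$ such that all scores $\psi=\psi_{x,\nu}$ with $|x|\le a$, $\nu\in\mathcal M$ satisfy
$$|\psi|\le L,\qquad|\psi(v,z)-\psi(v,z')|\le L(1\wedge|z-z'|),$$
$$\mathbb Ee^{\psi(g,Z_\nu)}\le1+\gamma',\qquad\mathbb E\psi(g,Z_\nu+xg)\ge D(x,\nu)-\gamma'.$$

**Proof.** On $\mathcal M$ we have $c_0e^{-z^2/2\sigma^2}\le f_\nu(z)\le C$, $|f_\nu'|\le C$ and $\mathbb EZ_\nu^4\le C$. Weak convergence of $\nu$ implies locally uniform convergence of $f_\nu$. Since $|\log f_\nu(z)|\le C(1+z^2)$, uniform integrability gives continuity, which is uniform by compactness. Monotonicity is the data processing inequality. No density is invariant under a nonzero shift, so $D(x,\nu)>0$ for $x\ne0$. Compactness now gives (2).

For (ii), the density $f=f_{\nu+t\nu'}$ satisfies $\partial_tf(z)=\int[\mathbb Ef(z-xg)-f(z)]\,d\nu'(x)$. The bounds above allow differentiation under the integral, so
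$$\frac d{dt}H(\nu+t\nu')=\int D(x,\nu+t\nu')\,d\nu'.$$
Integrate over $[0,1]$ and use monotonicity.

In (iii), the first two bounds hold for each $\kappa$ with a suitable $L$. Moreover, $\mathbb Ee^{\psi(g,Z_\nu)}\le1+\int f_\nu\wedge\kappa$ and
$$0\le\log(1+\kappa/f_\nu(z))\le\log(1+C\kappa e^{z^2/2\sigma^2}).$$
By the moment bound, both resulting errors tend to zero uniformly as $\kappa\to0$. ■

By (3), $H$ is nondecreasing and $H(\nu)\le a^2|\nu|/2\sigma^2$.

## 3. PROBLEM FORMULATION

### 3.1 System model

Consider
$$y_t=\varphi_t^T\theta_t+w_t,\qquad t\ge1,\tag{4}$$
where $\varphi_t\in\mathbb R^m$ has $r$ nonzero entries on average. A sample *observes* coordinate $i$ if $\varphi_{t,i}\ne0$. Put
$$N=m/r,\qquad\ell=\log r,\qquad n=N\ell .$$
We call $u=t/n$ the *slow time*. Each coordinate is observed about $\ell$ times per unit of slow time.

A *shape* is a right-continuous function $c:\mathbb R\to[-a,a]$ with left limits, vanishing outside $[0,\zeta]$ and satisfying $\int c^2>0$. Fix $\zeta,\lambda>0$ and any probability law $\mu$ on shapes. On each coordinate $i$, independently, *pulses* $(i,b,c)$ are born at the slow times $b>0$ of a Poisson process of rate $\lambda/r$, with independent shapes of law $\mu$. Let $\Xi$ be the set of all pulses, and put
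$$\theta_{t,i}=\sum_{(i,b,c)\in\Xi}c(t/n-b).\tag{5}$$

New coefficients therefore appear at rate $\rho=\lambda/\log r$ per sample, and may drift or jump while they live. After slow time $\zeta$, the mean support size is asymptotic to $s=\lambda N\,\mathbb E_\mu\mathrm{Leb}\{c\ne0\}$. The mean overlap $sr/m$ is thus constant. The case $r\asymp s$ of Chen et al. (2023) corresponds to $s\asymp\sqrt m$.

### 3.2 Detection delays

Suppose that a pulse of shape $c$ is identified at age $\tau(c)\in[0,\infty]$. In a sample of age $x$, the pulses that remain unidentified produce compound Poisson noise of intensity
$$\nu^\tau_x(A)=\lambda\,\mathbb E_\mu\int_0^{(\tau(c)-x)_+}\mathbf 1\{c(v)\in A\setminus\{0\}\}\,dv .\tag{6}$$
These measures decrease in $x$, have mass at most $\lambda\zeta$, and satisfy $|\nu_x^\tau-\nu_y^\tau|\le\lambda|x-y|$. From now on, the mass bound for $\mathcal M$ is $\lambda\zeta+1$.

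The information available about a pulse of age $u$, in units of $\ell$, is
$$J^\tau(c,u)=\int_0^uD\big(c(v),\nu^\tau_{u-v}\big)\,dv .$$
It is continuous and nondecreasing in $u$, and nonincreasing in $\tau$. For $\alpha>0$ define
$$(\mathcal T_\alpha\tau)(c)=\inf\{u:\alpha J^\tau(c,u)\ge1\},\qquad\inf\emptyset=\infty.\tag{7}$$

This map is monotone. It also preserves increasing limits: if $\tau_j\uparrow\tau$, then $J^{\tau_j}\downarrow J^\tau$, so the closed half-lines in (7) decrease to the one for $\tau$. Iteration from zero therefore converges to the least fixed point $\tau_\alpha$, which is nonincreasing in $\alpha$. Put
$$\mathcal E_\alpha=\lambda\,\mathbb E_\mu\int_0^{\tau_\alpha(c)}c(v)^2dv,\qquad\mathcal E=\mathcal E_1.\tag{8}$$

### 3.3 Retrospective cancellation algorithm

The lower bound will use the algorithm at other sampling rates. A deterministic family of sampling times has *density* $\beta$ if every slow-time interval of length $x$ contains $\beta nx+O(1)$ of them. Model (4) has density 1. We index samples by their slow times when convenient.

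Choose $0<\alpha<\beta$, and write $\tau=\tau_\alpha$, $\nu_x=\nu_x^\tau$ and $\gamma=(\beta/\alpha-1)/6$. The other design constants are $\kappa,\delta$, a window length $W$ and a block length $\varepsilon=W/K$, with $K$ an integer. Block $k$ is $((k-1)\varepsilon,k\varepsilon]$, and $B_k$ is its set of samples. A pulse is *due at step* $k$ if $b+\tau(c)$ lies in block $k$.

---

**Algorithm 1** Retrospective cancellation

**Initialization.** Simulate independent pulses and samples on $[-5W,0]$. Add the contribution of these pulses to later outputs, and subtract the pulses from the final estimate. For $-2K<k\le0$, perform Step 1 on the simulated samples, and let $A_k$ consist of the coordinates of pulses due at step $k$ with $\tau(c)\le W$. Throughout, $F_k=A_{k-2K+1}\cup\dots\cup A_k$.

**For** $k=1,2,\dots$, at the end of block $k$:

**Step 1. Correlation.** Let $\hat x_{i,k}$ be the point of $\varepsilon\mathbb Z\cap[-a,a]$ nearest to
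$$\frac N{|B_k|}\sum_{u\in B_k}\varphi_{u,i}y_u.\tag{9}$$

**Step 2. Cancellation.** For $0\le j<K$, $u\in B_{k-j}$ and each $i$ observed by $u$, compute
$$z_u^{(i)}=y_u-\sum_{i'\in F_{k-1}\setminus\{i\}}\varphi_{u,i'}\hat x_{i',k-j}.$$

**Step 3. Detection.** Put $i$ in $A_k$ if its *template* $x_j=\hat x_{i,k-j}$, $0\le j<K$, satisfies
$$\varepsilon\,\#\{j:x_j\ne0\}\le\zeta+1,\qquad\alpha\varepsilon\sum_jD(x_j,\nu_{j\varepsilon})\ge1-\delta,\tag{10}$$
$$\sum_j\sum_{u\in B_{k-j}}\psi_{x_j,\nu_{j\varepsilon}}\big(\varphi_{u,i},z_u^{(i)}\big)\ge(1+2\gamma)\ell.\tag{11}$$

**Output.** During block $k+1$, $k\ge0$, use $\hat\theta_i=\hat x_{i,k}\mathbf 1\{i\in F_k\}$.

---

**Remark 1.** A score vanishes when $\varphi_{u,i}=0$, and each nonzero regressor entry is processed $O(K)$ times. The average cost per sample is therefore $O(r)$ arithmetic operations and evaluations of fixed functions. The memory is $O(m\log r)$ numbers. The simulated past allows us to analyze the algorithm with stationary pulses.

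## 4. STABILITY AND OPTIMALITY ANALYSIS

All results below use model (4)–(5) and the following assumptions.

**Assumption 1.** Each regressor entry is a copy of $g$ with probability $r/m$ and is zero otherwise. The noises are centered Gaussian with variance $\sigma^2$. All entries, all noises and $\Xi$ are mutually independent.

**Assumption 2.** As $m\to\infty$, we have $r\to\infty$ and $N\ge\ell^5$, while $\lambda,\mu,\sigma$ and the law of $g$ are fixed and known.

### 4.1 An entropy balance

For a measurable set $Q$ of shapes, let $\nu[Q]$ be the measure (6) for the delay that is infinite on $Q$ and zero elsewhere. Put
$$Q_\alpha=\{\tau_\alpha=\infty\},\qquad S(\alpha)=H(\nu[Q_\alpha]),\qquad R(\alpha)=\alpha H(\nu_0^{\tau_\alpha}).$$

**Lemma 3.** We have
$$R(\alpha)=\min_Q\{\alpha H(\nu[Q])+\lambda\mu(Q^c)\},\tag{12}$$
and $Q_\alpha$ is a minimizer. Consequently $R$ is continuous, $R\le\lambda$, and
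$$(\beta-\alpha)S(\beta)\le R(\beta)-R(\alpha)\qquad(0<\alpha<\beta).\tag{13}$$
Moreover, $\mathcal E_\alpha\downarrow\mathcal E$ as $\alpha\uparrow1$, and $\mu(Q_\alpha)\to0$ as $\alpha\to\infty$.

**Proof.** For any delay $\tau$, (3), (6) and uniform continuity give
$$H(\nu_x^\tau)-H(\nu_{x+\Delta}^\tau)=\lambda\mathbb E_\mu\Big[\mathbf 1_{\tau<\infty}\int_x^{x+\Delta}D(c(\tau-y),\nu_y^\tau)\,dy\Big]+o(\Delta),$$
uniformly in $x$. Sum over a partition of a bounded interval, refine the partition, and let the interval increase to $[0,\infty)$. This yields
$$H(\nu_0^\tau)-H(\nu[\{\tau=\infty\}])=\lambda\mathbb E_\mu\big[\mathbf 1_{\tau<\infty}J^\tau(c,\tau(c))\big].\tag{14}$$
For $\tau=\tau_\alpha$, we have $\alpha J^\tau(c,\tau(c))=1$ wherever $\tau$ is finite. Hence $R(\alpha)=\alpha S(\alpha)+\lambda\mu(Q_\alpha^c)$.

Now fix $Q$. Iterate from zero the map that returns $\infty$ on $Q$ and $M\wedge\mathcal T_\alpha\tau$ elsewhere. Its limit $\tau^M$ satisfies $\alpha J^{\tau^M}(c,\tau^M(c))\le1$ on $Q^c$. By (14),
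$$\alpha H(\nu_0^{\tau^M})\le\alpha H(\nu[Q])+\lambda\mu(Q^c).$$
As $M\to\infty$, $\tau^M$ increases to a delay $\tau^\infty\ge\mathcal T_\alpha\tau^\infty$. Thus $\tau^\infty\ge\tau_\alpha$, and (12) follows by continuity and monotonicity of $H$.

By (12), $R$ is concave and hence continuous. The choices $Q=\emptyset$ and $Q=Q_\beta$ give $R\le\lambda$ and (13). For $\alpha<1$, (3) gives
$$\int D_*\,d(\nu_0^{\tau_\alpha}-\nu_0^{\tau_1})\le R(\alpha)/\alpha-R(1).$$
The right side vanishes as $\alpha\uparrow1$, so (2) gives $\mathcal E_\alpha\downarrow\mathcal E$. Finally, $J^\tau(c,\zeta)\ge\int D_*(c(v))\,dv>0$ for all $\tau$, so each shape lies outside $Q_\alpha$ for large $\alpha$. ■

### 4.2 Stability of the algorithm

Fix a bounded slow-time interval, and consider the pulses born and the samples taken in it. A coordinate is *active* if it carries one of these pulses. The *record* of a sample consists of its noise, its nonzero entries on active coordinates, and the pulses on the coordinates of those entries.

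**Lemma 4.** Let $X$ be $\ell^{-1}\sum_u\chi_u$ or $\sum_{i\text{ active}}\chi_i$, with uniformly bounded terms. Suppose that $\chi_u$ depends only on the record of $u$, and that $\chi_i$ depends only on the pulses on $i$ and the records of samples observing $i$. Then $|X-\mathbb EX|\le C\ell N^{3/4}=o(N)$ outside an event of probability $Ce^{-c_0\sqrt N}$.

**Proof.** Outside such an event, the number of pulses is within $N^{3/4}$ of its mean, which is $O(N)$. Condition on the pulses. Resampling one sample changes $X$ by at most $C$ times one plus the number of active coordinates observed by the old or new sample. This number has a bounded exponential moment. There are $O(N\ell)$ samples, so the martingale Bernstein inequality controls $X-\mathbb E[X\mid\Xi]$.

Adding a pulse changes $O(\ell)$ records in conditional expectation, and these involve $O(\ell)$ active coordinates in conditional expectation. So $\mathbb E[X\mid\Xi]$ changes by $O(\ell)$. Given their number, the pulses are i.i.d., and the bounded differences inequality applies. The same $O(\ell)$ bound controls the dependence on their number. Atypical numbers contribute negligibly to $\mathbb EX$, since $|X|\le C(N+\#\text{pulses})$. ■

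A pulse due at step $k$ is *missed* if its coordinate is not in $A_k$. A member of $A_k$ is a *false alarm* if it carries no pulse born in $[k\varepsilon-2W,k\varepsilon]$. Define
$$\omega(c,v)=\sup_{|v'-v|\le2\varepsilon}|c(v')-c(v)|+2\varepsilon\mathbf 1\{-2\varepsilon\le v\le\zeta+2\varepsilon\}.$$
For every shape, $\int\omega(c,v)\,dv\to0$ boundedly as $\varepsilon\to0$.

**Lemma 5.** Let $0<\alpha<\beta$ and $\eta>0$. The design constants can be chosen, with $\varepsilon\le\eta$ and $\mathbb E_\mu\int\omega\le\eta$, so that the following holds for large $m$. At every step $k\le e^{N^{1/3}}$, the expected number of missed pulses is at most $\eta\varepsilon N$, and that of false alarms is at most $\eta N/K$.

**Proof.** *Step 1: constants.* Take $\kappa,L$ from Lemma 2(iii) with $\gamma'=\gamma/(8\beta(\zeta+1))$. Let $\eta_1$ be small in terms of $\eta,\alpha,\beta,L$ and the model. Constants in $O(\eta_1)$ below do not depend on $W,K,\delta$.

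Put $\tau^-(c)=\inf\{u:\alpha J^\tau(c,u)\ge1-2\delta\}$. It increases to $\tau(c)$ as $\delta\downarrow0$. A template at step $k$ *fits* a pulse if $|x_j-c(u-b)|\le\omega(c,u-b)$ throughout block $k-j$, for all $j$.

Choose successively $W\ge\zeta+2$ large, $\delta\le\eta_1$ small and $\varepsilon\le\eta_1$ small. We can arrange that $\mathbb E_\mu\int\omega\le\eta_1$ and that, outside a set of shapes of measure $3\eta_1$:

- (a) $\tau(c)\le W-1$ or $\tau(c)=\infty$;
- (b) $\tau(c)\wedge2W\le\tau^-(c)+\eta_1$;
- (c) $\int\omega\le\eta_1$, and for all $b,k$ and every fitting template, $\alpha\varepsilon\sum_jD(x_j,\nu_{j\varepsilon})$ is within $\delta$ of
$$\alpha\int_{k\varepsilon-W}^{k\varepsilon}D(c(u-b),\nu_{k\varepsilon-u})\,du.$$

Property (c) uses uniform continuity of $D$. Call these shapes and their pulses *regular*. A template fitting a regular pulse satisfies (10) at the step when the pulse is due, and violates (10) before age $\tau^-(c)$.

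Let $E_k$ consist of the false alarms and the coordinates of missed regular pulses at step $k$. It is empty for $k\le0$. For a sufficiently small constant $\varrho$, chosen last, we prove $|E_k|\le4\varrho N$ by induction. At each step we exclude events of total probability $Ce^{-c_0\sqrt N}$.

*Step 2: inaccurate templates.* A coordinate with a pulse born in $[k\varepsilon-4W,k\varepsilon]$ is *spoiled* if it has a second such pulse, or if (9) differs from the block mean of $\theta_{u,i}$ by more than $\varepsilon/3$ in one of the last $3K$ blocks.

Given $\Xi$, (9) is unbiased. Its variance is $O(1/(\varepsilon\ell))$ when the coordinate has one pulse and the interval has $O(N)$ pulses. The expected number of coordinates with several pulses is $O(N/r)$. The expected number of spoiled coordinates is thus $o(N)$, and by Lemma 4 there are at most $\varrho N$. On an unspoiled coordinate with a pulse, all templates formed from these blocks fit the pulse.

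*Step 3: ideal residuals.* Call a pulse *doubtful* if it is irregular or $|b+\tau(c)-k\varepsilon|\le\eta_1$. For samples $u$ in the last $K$ blocks, define
$$Z_u^{(i)}=w_u+\sum\varphi_{u,i'}\,c(u-b)\mathbf 1\{b+\tau(c)>k\varepsilon\},$$
$$\xi_u^{(i)}=\sum|\varphi_{u,i'}|\big(\omega(c,u-b)+|c(u-b)|\mathbf 1\{\text{doubtful}\}\big).$$
Both sums run over pulses $(i',b,c)$ with $i'\ne i$ born in $[k\varepsilon-2W,k\varepsilon]$. Neither depends on the algorithm's decisions.

The intensity of $\Xi$ gives $\mathbb E\xi_u^{(i)}=O(\eta_1)$. By Poisson approximation, the law of $Z_u^{(i)}$ for $u\in B_{k-j}$ is within $\lambda\varepsilon+O(1/r)$ of that of $Z_{\nu_{j\varepsilon}}$ in total variation.

Let $\bar E$ be the union of the spoiled coordinates and $E_{k-2K},\dots,E_{k-1}$. Then $|\bar E|\le9K\varrho N$. We claim that, if $u$ observes no member of $\bar E\setminus\{i\}$, then
$$\big|z_u^{(i)}-\varphi_{u,i}\theta_{u,i}-Z_u^{(i)}\big|\le\xi_u^{(i)}.\tag{15}$$
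Consider $i'\notin\bar E$. If it has no pulse born in $[k\varepsilon-4W,k\varepsilon]$, it is outside $F_{k-1}$ and contributes nothing. Otherwise it has exactly one. If that pulse is doubtful or vanishes at $u$, its contribution is covered by $\xi_u^{(i)}$, whether or not $i'\in F_{k-1}$.

In the remaining case the pulse is regular and has age at most $W+\zeta$. If $b+\tau(c)<k\varepsilon-\eta_1$, it was due in one of the last $2K$ steps and was not missed, so $i'\in F_{k-1}$. If $b+\tau(c)>k\varepsilon+\eta_1$, its age is less than $\tau^-(c)$ by (b), so $i'\notin F_{k-1}$. This proves (15).

*Step 4: ideal tests.* For a template $x$ satisfying the first condition in (10), put
$$\Lambda_i^\pm(x)=\sum\Big[\psi_{x_j,\nu_{j\varepsilon}}\big(\varphi_{u,i},\varphi_{u,i}\theta_{u,i}+Z_u^{(i)}\big)\pm L\big(1\wedge\xi_u^{(i)}\big)\Big].$$
The sum is over $j$ with $x_j\ne0$ and samples $u\in B_{k-j}$ observing $i$. These blocks contain at most $\beta(\zeta+1)n+O(1)$ samples. The number of templates does not depend on $m$.

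First consider the coordinates without a pulse born in $[k\varepsilon-2W,k\varepsilon]$. They share the same $Z_u,\xi_u$. Condition on $\Xi$, the noises and the regressor entries of all other coordinates. Their own entries remain independent, and
$$\mathbb E\big[e^{\Lambda_i^+(x)}\mid\cdot\,\big]\le\exp\Big(\frac1N\sum_u(G_u-1)\Big),\qquad G_u=\mathbb E_g\,e^{\psi_{x_j,\nu_{j\varepsilon}}(g,Z_u)+L(1\wedge\xi_u)},$$
where $u$ runs over the blocks with $x_j\ne0$. We have $\mathbb EG_u\le1+\gamma'+O(\eta_1)+o(1)\le1+2\gamma'$. By Lemma 4, the exponent is at most $\gamma\ell/2$ outside an excluded event.

Hence $\Lambda_i^+(x)\ge(1+\gamma)\ell$ has conditional probability at most $r^{-1-\gamma/2}$. By a binomial tail bound, at most $\varrho N$ of these coordinates have this property for some template.

Next suppose that $i$ has a single pulse in this interval, regular and due at step $k$, and that $x$ fits it. The other coordinates are independent of this pulse. Lemma 2(iii) and (c) give
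$$\mathbb E\Lambda_i^-(x)\ge\ell\Big[\frac\beta\alpha(1-\delta)-\beta(\zeta+1)\gamma'-O(\eta_1)-o(1)\Big]\ge(1+4\gamma)\ell.$$
The variance given $\Xi$ is $O(\ell)$. A pulse added on another coordinate changes the conditional mean by $O(\ell/N)$. By the Poincaré inequality for Poisson processes, that mean has variance $O(\ell^2/N)$.

Chebyshev's inequality now gives $P\{\Lambda_i^-(x)<(1+3\gamma)\ell\}=o(1)$ uniformly. By Lemma 4, at most $\varrho N$ such coordinates fall below this level for some fitting template.

*Step 5: propagation of errors.* Call $i$ *disturbed* if more than $\gamma\ell/L$ samples in the window observe both $i$ and a member of $\bar E\setminus\{i\}$.

For a fixed set $X$ of $p=\lceil11K\varrho N\rceil$ coordinates, let $d_u$ be the number of them observed by $u$. It is binomial with mean $p/N<1$, so
$$\mathbb E(N/p)^{(d_u-1)_+}\le1+\sum_{j\ge2}\frac{p/N}{j!}\le e^{p/N}.$$
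There are at most $2\beta WN\ell$ samples in the window and at most $e^{2p\ell}$ choices of $X$. Outside probability $e^{-p\ell}$, every choice therefore satisfies
$$\sum_u(d_u-1)_+\le\frac{(2\beta W+3)p\ell}{\log(N/p)}.\tag{16}$$

Suppose that more than $\varrho N$ coordinates are disturbed. Choose $X$ to contain $\bar E$ and $\lceil\varrho N\rceil$ of them. The left side of (16) is then at least $\varrho N\gamma\ell/(2L)$. For small $\varrho$ this is a contradiction.

By (15), the score (11) of an undisturbed coordinate lies between $\Lambda_i^--\gamma\ell$ and $\Lambda_i^++\gamma\ell$. Each member of $E_k$ is therefore spoiled, disturbed, or in one of the two exceptional sets of Step 4. This gives $|E_k|\le4\varrho N$ and completes the induction.

Since $r\le e^{N^{1/5}}$, the events excluded over $e^{N^{1/3}}$ steps contribute $o(N)$ to the expectations. The expected numbers of misses and false alarms are thus at most $3\lambda\eta_1\varepsilon N+4\varrho N+o(N)$ and $4\varrho N+o(N)$. Small $\eta_1$ and $\varrho$ give the result. ■

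**Theorem 1.** Under Assumptions 1 and 2, for every $\eta_0>0$ the constants of Algorithm 1 with $\beta=1$ can be chosen, independently of $m$ and $r$, so that
$$\limsup_{m\to\infty}\ \max_{1\le t\le\exp(N^{1/3})}\frac rm\,\mathbb E\|\hat\theta_t-\theta_t\|^2\le\mathcal E+\eta_0 .$$

**Proof.** Apply Lemma 5 with $\alpha<1$, and let $u=t/n$ lie in block $k+1$. Spoiled coordinates and coordinates with several recent pulses contribute $o(N)$ to the expected error. Pulses born after $k\varepsilon$, and false alarms in the last $2K$ steps, contribute $O(\eta N)$.

A remaining pulse on a coordinate in $F_k$ contributes at most $\omega(c,u-b)^2$, for a total of $O(\eta N)$. A pulse outside $F_k$ that is nonzero at $u$ is either not due by step $k$ or was missed in one of the last $\zeta/\varepsilon+1$ steps. These two kinds contribute at most $(\mathcal E_\alpha+\lambda a^2\varepsilon)N$ and $O(\eta N)$.

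The normalized error is therefore at most $\mathcal E_\alpha+O(\eta)+o(1)$. By Lemma 3, it suffices to take $\alpha$ close to 1 and then $\eta$ small. ■

### 4.3 Optimality

We show that the data carry so much information that no filter can reduce the entropy of our residual. In this subsection, $\Xi$ contains only the true pulses born in a fixed interval $(0,M]$. The *profile* of a family of pulses at time $u$ is $N^{-1}\sum\delta_{c(u-b)}$, with zero values omitted.

**Lemma 6.** Let $Y_B$ be the regressors and outputs of $O(n)$ samples at deterministic times in $(0,M]$. Suppose that their regressors and noises are independent of $(\Xi,V)$. Let $F$ be a set of coordinates determined by $V$, with $\mathbb E|F|=O(N)$, and let $\hat\nu_u$ be the profile of the pulses outside $F$. Then
$$I(\Xi;Y_B\mid V)\le\sum_{u\in B}\mathbb EH(\hat\nu_u)+o(n).$$

**Proof.** Fix $\Delta>0$. Freeze $\theta$ on a fine time grid and round it to a finite set containing zero. This gives $\bar\theta$ with $\mathbb E\|\theta_u-\bar\theta_u\|^2\le\Delta^2N$ for all $u$ and large $m$. Both grids are independent of $m$.

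Let $U$ list the values of $\bar\theta$ on $F$ and, for each time cell, its histogram outside $F$. The entropy of $U$ given $V$ is $O(N+\log m)=o(n)$. By the chain rule, and because conditioning reduces entropy,
$$I(\Xi;Y_B\mid V)\le o(n)+\sum_{u\in B}\Big[h\Big(y_u-\sum_{i\in F}\varphi_{u,i}\bar\theta_{u,i}\Bigm|V,U\Big)-h(w)\Big].$$

The residual is within $\Delta$ in $L_2$ of $w_u+\sum_{i\notin F}\varphi_{u,i}\bar\theta_{u,i}$. The conditional law of the latter is determined by the histogram. Replacing its Bernoulli multiplicities by Poisson ones changes it by $o(1)$ in $L_2$ and makes it compound Poisson.

Apply Lemma 1 conditionally, then (1) and the Cauchy–Schwarz inequality. Coordinates with several pulses have expected energy $O(N/r)$. Each bracket is thus at most $\mathbb EH(\hat\nu_u)+O(\Delta)+o(1)$. Let $\Delta\to0$. ■

**Lemma 7.** Let $Y$ be the data of (4) up to slow time $M$. Then
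$$\liminf_{M\to\infty}\liminf_{m\to\infty}\frac{I(\Xi;Y)}{Mn}\ge R(1).$$

**Proof.** Fix $0<\Delta<1/2$ and an integer $q\ge1$, and put $\beta_j=1+j\Delta$. Starting from $Y_0=Y$, form $Y_{j+1}$ by adding to $Y_j$ samples of density $\Delta$ with fresh regressors and noises. Write $I_j=I(\Xi;Y_j)$. Here $o(1)$ refers to the successive limits $m\to\infty$, $\eta\to0$, $M\to\infty$.

Run the algorithm on $Y_j$ with $(\alpha,\beta)=(\beta_{j-1},\beta_j)$, and let $F$ be the union of all its sets $A_k$. By Lemma 5, $\mathbb E|F|=O(N)$ for fixed $M,\eta$. Apart from at most $\eta MN$ pulses in expectation, every pulse outside $F$ has $b+\tau(c)>M-1$.

By the law of large numbers, the profile at $u\le M-1$ of the pulses satisfying this inequality converges to a measure at most $\nu^\tau_{M-1-u}$. Also $H(\nu_x^\tau)\to S(\beta_{j-1})$ as $x\to\infty$. Apply Lemma 6 with $V$ consisting of $Y_j$ and the simulated past, and use (1) to discard the missed pulses. With (13), this gives
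$$\frac{I_{j+1}-I_j}{Mn}\le\Delta S(\beta_{j-1})+o(1)\le R(\beta_{j-1})-R(\beta_{j-2})+o(1).\tag{17}$$

Next take the set $F$ for $j=q$. Let $X_i$ indicate that coordinate $i$ carries a pulse. The $X_i$ are independent with means at most $\lambda M/r$, so every deterministic set $F'$ satisfies
$$\mathbb E\,r^{\sum_{i\in F'}X_i}\le(1+\lambda M)^{|F'|}.$$
The variational formula for relative entropy gives
$$I_q\ge\ell\,\mathbb E\sum_{i\in F}X_i-\mathbb E|F|\log(1+\lambda M)\ge Mn\big[\lambda\mu(Q_{\beta_{q-1}}^c)-o(1)\big].$$
Subtract the sum of (17) over $0\le j<q$ and use $R\le\lambda$:
$$\frac{I_0}{Mn}\ge R(1-2\Delta)-\lambda\mu(Q_{\beta_{q-1}})-o(1).$$
Let $q\to\infty$ and then $\Delta\to0$, using Lemma 3. ■

**Theorem 2.** Under Assumptions 1 and 2, let $t=t(m)$ satisfy $t/n\to\infty$. Every estimator $\hat\theta_t$ based on $\{\varphi_j,y_j\}_{j\le t}$ satisfies
$$\liminf_{m\to\infty}\frac rm\,\mathbb E\|\hat\theta_t-\theta_t\|^2\ge\mathcal E.$$
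If also $t\le\exp(N^{1/3})$, the minimum mean square error is $(\mathcal E+o(1))\,m/r$.

**Proof.** Let $\theta_t^*$ be the conditional mean of $\theta_t$, and $e_t$ its mean square error. Revealing the pulses born by time $t-t'$ reduces the problem at time $t$ to the problem at time $t'$. Hence $e_t$ is nondecreasing.

Run the algorithm with $\alpha<\beta=1$ and accuracy $\eta$ as in Lemma 5. Take $M$ to be a multiple of $\varepsilon$, and put $t_k=\lfloor k\varepsilon n\rfloor$. It suffices to bound from below the average of $e_{t_k}$ over $0\le k<M/\varepsilon$. Now $o(1)$ refers to the successive limits $m\to\infty$, $M\to\infty$, $\eta\to0$, $\alpha\uparrow1$.

Put $F_k^*=\{i:|\theta^*_{t_k,i}|\ge\eta\}$. By Jensen's inequality, $\mathbb E|F_k^*|=O(N/\eta^2)$. Let $\pi_k$ be the profile at $t_k/n$ of the pulses not due by step $k$. Let $\pi_k^*$ be its part coming from coordinates in $F_k^*$.

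Apply Lemma 6 to $B_{k+1}$ with $F=F_k\cup F_k^*$, where $V$ consists of the earlier data and the simulated past. By (1) and Lemma 5, discarding missed pulses and moving the evaluation time to $t_k/n$ cost $O(\sqrt\eta)$ in $\mathbb EH$. Monotonicity, (3) and the law of large numbers then give, for $u\in B_{k+1}$,
$$\mathbb EH(\hat\nu_u)\le\mathbb EH(\pi_k-\pi_k^*)+o(1)\le\frac{R(\alpha)}\alpha-\mathbb E\int D_*\,d\pi_k^*+o(1).$$

Sum over the blocks by the chain rule and compare with Lemma 7. Since $R(\alpha)/\alpha\to R(1)$, the average of $\mathbb E\int D_*\,d\pi_k^*$ is $o(1)$. By (2), so is the average of $\mathbb E\int x^2d\pi_k^*$.

Outside $F_k^*$, the conditional mean has magnitude less than $\eta$. Discarding coordinates with several pulses, we obtain
$$\frac{e_{t_k}}N\ge\mathbb E\int(|x|-\eta)_+^2\,d(\pi_k-\pi_k^*)-o(1).$$
For $k\varepsilon>\zeta+1$, we have $\mathbb E\int x^2d\pi_k\to\mathcal E_\alpha\ge\mathcal E$. Averaging proves the lower bound. The last assertion follows from Theorem 1. ■

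**Corollary 1.** Under Assumptions 1 and 2, let every pulse have the shape $\mathbf 1_{[0,\zeta)}$. Put $H_1(x)=H(x\delta_1)$ and $s=\lambda\zeta m/r$. For $t/n\to\infty$ with $t\le\exp(N^{1/3})$, the minimum mean square error is
$$(1+o(1))\min\Big\{s,\ \frac mr\,H_1^{-1}(\rho\log r)\Big\}.\tag{18}$$
In particular, a filter can improve on the zero estimate by a constant factor if and only if $\rho\log r<H_1(sr/m)$.

**Proof.** By Lemma 2, $H_1$ is continuous and strictly increasing. It is unbounded, because $\sup_zf_{x\delta_1}(z)\to0$ by the central limit theorem. Here $\nu_0^{\tau_1}=\mathcal E\delta_1$, and (12) reads $H_1(\mathcal E)=\min\{\lambda,H_1(\lambda\zeta)\}$. Apply Theorem 2. ■

**Remark 2.** When $\lambda\to0$, interference disappears and $D(x,0)=x^2/2\sigma^2$. Equation (7) then reduces to the classical detection delay of Lorden (1971). For positive $\lambda$, it describes how coefficients delay one another's detection.

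## 5. AN EXAMPLE

In Corollary 1, each coefficient lives for $s/\rho$ samples, and $\log r\sim\log(m/s)$. The critical lifetime is therefore asymptotic to
$$\frac{s\log(m/s)}{H_1(sr/m)}.$$
This is the Fano lower bound on the sample size for recovering a *constant* binary vector from the same regressors; see Wang et al. (2010) for bounds of this type. Algorithm 1 starts to track as soon as the lifetime exceeds this bound by any fixed factor.

Take $g=\pm1$ and $sr/m=10$. As $\sigma\to0$, $H_1(x)$ tends to the entropy of the difference of two independent Poisson variables of mean $x/2$. This is about $1.40$ for $x=1$ and $2.57$ for $x=10$. With small noise, tracking thus starts at a lifetime of about $0.39\,s\log(m/s)$ samples. At about $0.71\,s\log(m/s)$ samples, the optimal error is one tenth of the parameter energy. These values are evaluations of (18), not simulations.

For comparison, consider a filter that is affine in the outputs for given regressors, such as LMS, uncompressed FFLS or the Kalman filter. The pulses contributing to $\theta_t$ enter at most $\zeta n+1$ outputs, and $\theta_t$ has covariance proportional to $I_m$. Such a filter explains at most the fraction $(\zeta n+1)/m=O(\log r/r)$ of its variance. Its error is asymptotically no smaller than that of the zero estimate.

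## 6. CONCLUDING REMARKS

For i.i.d. sparse regressors and a parameter made of bounded Poisson pulses, the least solution of one delay equation gives the optimal tracking error in the regime of Assumption 2. An algorithm with $O(r)$ cost per sample approaches it over stretched-exponential horizons.

The results are asymptotic. Several approximations improve only with $\log r$, and we make no claim about moderate dimensions. The algorithm also uses the known initial state and the law of the model. Efficient start-up from an unknown state, regressors generated by feedback, and optimal tracking with memory sublinear in $m$ are not treated here.

## REFERENCES

Angelosante, D., Bazerque, J.A., and Giannakis, G.B. (2010). Online adaptive estimation of sparse signals: Where RLS meets the $\ell_1$-norm. *IEEE Trans. Signal Processing*, 58(7).

Babadi, B., Kalouptsidis, N., and Tarokh, V. (2010). SPARLS: The sparse RLS algorithm. *IEEE Trans. Signal Processing*, 58(8).

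Balavoine, A., Rozell, C.J., and Romberg, J. (2015). Discrete and continuous-time soft-thresholding for dynamic signal recovery. *IEEE Trans. Signal Processing*, 63(12).

Barbier, J., Dia, M., Macris, N., and Krzakala, F. (2016). The mutual information in random linear estimation. In *54th Allerton Conference*.

Castro, R.M. and Tánczos, E. (2019). Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals. *Bernoulli*, 25(2).

Chen, S., Gan, D., Liu, K., and Lü, J. (2023). Stability of compressed recursive least squares with forgetting factor algorithm. *IFAC-PapersOnLine*, 56(2), 10240–10245.

Coja-Oghlan, A., Gebhard, O., Hahn-Klimroth, M., and Loick, P. (2021). Optimal group testing. *Combinatorics, Probability and Computing*, 30(6).

Donoho, D.L., Javanmard, A., and Montanari, A. (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Information Theory*, 59(11).

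Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Annals of Statistics*, 50(2).

Guo, L. (1994). Stability of recursive stochastic tracking algorithms. *SIAM J. Control and Optimization*, 32(5).

Kudekar, S., Richardson, T., and Urbanke, R. (2011). Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Information Theory*, 57(2).

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 42(6).

Méasson, C., Montanari, A., and Urbanke, R. (2008). Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Information Theory*, 54(12).

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Information Theory*, 62(7).

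Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Sipser, M. and Spielman, D.A. (1996). Expander codes. *IEEE Trans. Information Theory*, 42(6).

Truhachev, D. and Schlegel, C. (2019). Coupling data transmission for multiple-access communications. *IEEE Trans. Information Theory*, 65(7).

Wainwright, M.J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Information Theory*, 55(5).

Wang, W., Wainwright, M.J., and Ramchandran, K. (2010). Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices. *IEEE Trans. Information Theory*, 56(6).

Xie, S. and Guo, L. (2020). Analysis of compressed distributed adaptive filters. *Automatica*, 112, 108707.

Yedla, A., Jian, Y.Y., Nguyen, P.S., and Pfister, H.D. (2014). A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Information Theory*, 60(11).

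Ziniel, J. and Schniter, P. (2013). Dynamic compressive sensing of time-varying signals via approximate message passing. *IEEE Trans. Signal Processing*, 61(21).
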